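# Annealing Barriers of Approximated Information Criteria for Cox Proportional Hazards Models

Claude

*Autonomous unpublished manuscript*

**SUMMARY.** The minimum information criterion (MIC) method replaces the $\ell_0$ norm in BIC with a continuous unit dent function and minimizes the result by simulated annealing. We ask whether this replacement lowers the barriers that annealing must cross, as measured by the critical depth. We consider smooth convex losses with bounded sublevel sets and diagonal information at most $M$. These include the Cox partial likelihood loss whenever its minimizer exists and is unique. Suppose there are $p\ge2$ covariates, each charged $\lambda$. For every data set, a continuous nonnegative approximation from below to the $\ell_0$ norm reduces the depth of subset search by at most its approximation error plus $(3/2+\tfrac14\ln p)\lambda$. Suppose also that the information has eigenvalues at least $M/\kappa$ wherever the fit is no worse than the null fit. We then find the worst-case depth of every unit dent function, up to the same logarithmic term. Worst-case depth and approximation error sum to at least $p\lambda(\sqrt\kappa-1)/(\sqrt\kappa+1)$, and every split of this total is attained. For fixed $p$, the default MIC asymptotically reaches this depth in Cox models with weak signals and equal negative correlations.

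**KEY WORDS:** Best subset selection; BIC; Cox proportional hazards model; Mountain pass; Simulated annealing; Unit dent function.

## 1. Introduction

Suppose that $n$ subjects have failure times $T_i'$, censoring times $C_i'$, and covariates $\mathbf z_i\in\mathbb R^p$, with $p\ge2$. We observe $\mathbf z_i$, $T_i=\min(T_i',C_i')$, and the failure indicator. The Cox (1972) model specifies the hazard

$$h(t\mid\mathbf z_i)=h_0(t)\exp(\beta^T\mathbf z_i).\tag{1}$$

Let $l(\beta)$ be the partial log-likelihood, $L=-2l$ the loss, and $n_0$ the number of observed failures.

An information criterion can be minimized in two ways. Best subset selection works with the subsets $S\subseteq\{1,\dots,p\}$ and minimizes

$$B(S)=L(\hat\beta_S)+\lambda|S|,\tag{2}$$

where $\hat\beta_S$ minimizes $L$ among vectors supported in $S$. BIC corresponds to $\lambda=\ln n_0$. The alternative works in $\mathbb R^p$ and minimizes

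$$F_W(\beta)=L(\beta)+\lambda W(\beta),\tag{3}$$

where $W$ is a continuous approximation to $\|\beta\|_0$.

The MIC method of Su, Wijayasinghe, Fan, and Zhang (2016) takes the second route. It sets $\beta_j=\gamma_j\tanh(a\gamma_j^2)$ and $W=\sum_j\tanh(a\gamma_j^2)$, with default $a=n_0$. The objective is nonconvex, so it is minimized by simulated annealing followed by a quasi-Newton method. Related criteria appear in Su et al. (2018), O'Neill and Burke (2023), and McInerney (2026).

Annealing could equally be applied to (2). This raises a question: *are the barriers of (3) any lower than those of (2)?*

The closest earlier theory concerns minimizers. Soubies, Blanc-Féraud, and Aubert (2015, 2017) characterized continuous penalties that preserve the global minimizers of $\ell_0$-penalized least squares while removing some local ones; see also Carlsson (2019). Levin, Kileel, and Boumal (2022) studied how reparameterization affects minimizers and stationary points. For formulations that keep exact sparsity, there is a Morse theory (Lämmel and Shikhman, 2022), along with conditions for rapid mixing (Yang, Wainwright, and Jordan, 2016) and obstructions for random designs (Gamarnik and Zadik, 2022). To our knowledge, the barrier heights of a criterion and of its continuous approximations have not been compared.

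The comparison is not immediate. A continuous path can move many coefficients through small values at once and pay only a fraction of $\lambda$ for each. One might therefore hope for a saving of order $p\lambda$. In this article we show that an accurate approximation saves at most $O(\lambda\ln p)$, while the barriers themselves can be of order $p\lambda$. We also find the exact trade-off between accuracy and worst-case barrier height.

Section 2 gives the definitions and the finite-sample results. Section 3 specializes to MIC under model (1), and Section 4 illustrates the bounds. Section 5 discusses their scope. All proofs are in Section 6.

## 2. The Depth of an Approximated Information Criterion

Write $\mathbf I(\beta)=\tfrac12\nabla^2L(\beta)$ for the observed information. The results of this section hold for any loss satisfying the following conditions.

- **(A)** $L$ is infinitely differentiable and convex, its sublevel sets are bounded, and $\mathbf I_{jj}(\beta)\le M$ for all $j$ and $\beta$.
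- **(B)** All eigenvalues of $\mathbf I(\beta)$ are at least $\mu$ on $\{\beta:L(\beta)\le L(0)\}$, where $0<\mu\le M$. We put $\kappa=M/\mu$.

Condition (B) is used only where stated. In the Cox model, $\mathbf I$ is a sum of $n_0$ weighted covariance matrices. Hence (A) holds with $M=n_0\varrho^2$ if $l$ has a unique maximizer and each observed covariate lies in an interval of length $2\varrho$.

### 2.1. Barriers

For a continuous function $F$, define the *pass height* between $x$ and $y$, and the *depth*, by

$$H(F;x,y)=\inf_{\text{paths from }x\text{ to }y}\ \max_{\text{path}}F,\qquad D(F)=\sup_{x,y}\big[H(F;x,y)-\max\{F(x),F(y)\}\big].$$

Define $H(B;S,S')$ and $D(B)$ in the same way, using paths that add or delete one variable at a time.

The depth is the standard measure of difficulty for annealing with local moves. On a finite graph with a unique minimizer, annealing at temperature $c/\ln t$ converges in probability from every start exactly when $c\ge D$ (Hajek, 1988). For a Langevin diffusion on a compact manifold, the relaxation time at temperature $\vartheta\to0$ is $\exp[\{D+o(1)\}/\vartheta]$ (Holley, Kusuoka, and Stroock, 1989). These facts motivate the definition and are not used in the proofs.

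A *unit dent function* $w$ is continuous, even, and nondecreasing on $[0,\infty)$, with $w(0)=0$ and $w(\infty)=1$. We write $F_w$ for (3) when $W=\sum_jw(\beta_j)$. The MIC reparameterization is a homeomorphism, so it does not change the depth. We may therefore study MIC as $F_\rho$, where the unit dent function $\rho$ is defined by $\rho\{\gamma\tanh(a\gamma^2)\}=\tanh(a\gamma^2)$.

### 2.2. Approximation Error

Let $q(b)=I(b\ne0)$. If $w$ is a unit dent function or $w=q$, let $w_c$ be the largest function below $w$ for which $\lambda w_c(b)+cb^2$ is convex. This *hull* is the quadratic envelope of Carlsson (2019). In particular,

$$q_c(b)=1-\big(1-|b|\sqrt{c/\lambda}\big)_+^2 .$$

This is a minimax concave penalty (Zhang, 2010), and $q_M$ is the exact relaxation of Soubies et al. (2015).

By an *approximation* we mean any continuous $W$ with $0\le W(\beta)\le\|\beta\|_0$. It need not be separable. Its error is

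$$E(W)=\sup_\beta\Big\{\sum_{j}q_M(\beta_j)-W(\beta)\Big\}\ \ge 0.$$

For a unit dent function, $E=p\,e(w)$, where $e(w)=\sup_b\{q_M(b)-w(b)\}$. The next proposition explains the definition. Its first part is a quantitative form of the known exactness of $q_M$.

**PROPOSITION 1.**

*(i) Under (A), $0\le\min B-\min F_W\le\lambda E(W)$. The supremum of $\min B-\min F_W$ over the orthogonal losses $M\|\beta-\xi\|^2$, $\xi\in\mathbb R^p$, equals $\lambda E(W)$.*

*(ii) With $A=a\lambda/M$, the MIC penalty satisfies*

$$e(\rho)\le2\exp\big[-2A\max\{1/2,\ 1-\sqrt2\exp(-A/4)\}^2\big].$$

Thus $\lambda E(W)$ is the worst-case error in the minimized criterion. For the default MIC with covariates in $[-1,1]$, we can take $A=\ln n_0$, and then $e(\rho)=O(n_0^{-2})$.

### 2.3. Main Results

Put

$$r_p=\frac32+\frac{\ln p}{4},\qquad\tau=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$

**THEOREM 1.** *Under (A), every approximation $W$ satisfies*

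$$D(F_W)\ \ge\ D(B)-\lambda\{E(W)+r_p\}.$$

*Every unit dent function $w$ also satisfies*

$$D(F_w)\ \le\ D(B)+\lambda\{p\,e(w)+1\}.$$

Theorem 1 holds for each data set separately. It makes no assumption on correlations, signal strength, or the correctness of model (1). For the default MIC with covariates in $[-1,1]$, it gives

$$|D(F_\rho)-D(B)|\le\{r_p+O(p/n_0^2)\}\ln n_0 .$$

The proof rests on one observation. At a mountain pass, the Hessian has at most one negative eigenvalue. The diagonal bound in (A) then limits how many coefficients can lie where the penalty is strongly concave. As the penalty is sharpened, this number falls quickly, and the total rise of the pass is a harmonic sum.

The Morse index bound is classical (Hofer, 1984), as is differentiation of a minimax value in a parameter (Struwe, 1988). Second-order conditions have also been used to exclude small coefficients at local minimizers (Chen, Xu, and Ye, 2010). Here they are applied at saddle points.

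We next determine how large the depth can be. Fix $p,\lambda,M$, and $\mu$. Let $D^*(W)$ be the supremum of $D(F_W)/\lambda$ over all losses satisfying (A) and (B). Define $D^*(w)$ and $D^*(B)$ likewise.

**THEOREM 2.**

*(i) For a unit dent function $w$, let $d(w)=\sup_b\{w_M(b)-w_\mu(b)\}$. Then*

$$p\,d(w)\le D^*(w)\le p\,d(w)+r_p,\qquad |d(w)-\tau|\le e(w).$$

*(ii) Every approximation $W$ satisfies*

$$D^*(W)+E(W)\ \ge\ p\tau .\tag{4}$$

*For each $t\in[0,1]$, equality holds for the unit dent function $(1-t)q_M+tq_\mu$, which has $E=tp\tau$.*

*(iii) Subset search satisfies $p\tau-1\le D^*(B)\le p\tau+r_p$.*

The quantity $d(w)$ is a measure of nonconvexity in the sense of Aubin and Ekeland (1976). Inequality (4) has no remainder term. Starting from $q_M$, each unit of worst-case depth removed costs one unit of accuracy, and nonseparable penalties cannot improve this rate.

Some correlation structures keep the depth bounded in every dimension. Recall the definition of *pathwidth*. Move the vertices of a graph one at a time from a set $J_2$ to a set $K$, and from $K$ to a set $J_1$. All vertices start in $J_2$ and end in $J_1$, and no edge may ever join $J_1$ to $J_2$. The pathwidth is the least $\omega$ for which this can be done with $|K|\le\omega+1$.

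**PROPOSITION 2.** *Let $L(\beta)=(\beta-\xi)^T\Sigma(\beta-\xi)$ with $\Sigma$ positive definite. If the graph of nonzero off-diagonal entries of $\Sigma^{-1}$ has pathwidth $\omega$, then $D(B)\le(2\omega+2)\lambda$ for every $\xi$.*

The proof adapts the sweeping argument used for Glauber dynamics by Berger et al. (2005).

## 3. The Depth of MIC in the Cox Model

The extremal losses in Theorem 2 are quadratic. We now show that the same barriers arise from survival data.

Fix $p$, and let the subjects be i.i.d. for each $n$. The covariates are bounded, and their fixed distribution has a nonsingular covariance matrix $\Sigma$ with unit diagonal. The censoring time is independent of $(T',\mathbf z)$ and has a fixed distribution on $[0,1]$ with $\Pr(C'=1)>0$. Assume $\int_0^1h_0(t)\,dt<\infty$, and let $\pi>0$ be the probability of an observed failure when $\beta=0$. The true coefficient vector is

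$$\beta_n=s_n\xi,\qquad s_n=\{\ln n/(n\pi)\}^{1/2},$$

with $\xi$ fixed. This is the scale on which BIC decides whether to include a variable.

**THEOREM 3.** *Under these assumptions, let $D_n$ be the depth of the MIC objective with $a=n_0$ and $\lambda=\ln n_0$. Let $1/\kappa$ be the smallest eigenvalue of $\Sigma$.*

*(i) For every $\Sigma$ and $\xi$, $D_n/\ln n_0\le p\tau+r_p+o_p(1)$.*

*(ii) Suppose that all correlations equal $-(1-1/\kappa)/(p-1)$ and that $\xi=(b,\dots,b)^T$ with $1<b<\kappa$. Then*

$$\frac{D_n}{\ln n_0}\ \ge\ \frac{p}{\kappa-1}\min\Big\{(b-1)^2,\ \frac{(\kappa-b)^2}{\kappa}\Big\}-o_p(1).$$

*At $b=\sqrt\kappa$, the right side is $p\tau-o_p(1)$.*

*(iii) If the graph of $\Sigma^{-1}$ has pathwidth $\omega$, then $D_n/\ln n_0\le2\omega+3+o_p(1)$ for every $\xi$.*

## 4. Illustration

Su et al. (2016) simulated covariates with $\Sigma_{jj'}=0.5^{|j-j'|}$. The inverse of this matrix is tridiagonal, so $\omega=1$. Its smallest eigenvalue decreases to $1/3$ as $p$ grows. Table 1 compares it with the equicorrelated matrix having $\kappa=3$.

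**Table 1.** *Bounds on depth, in units of $\lambda$, for quadratic losses and any unit dent function with $e(w)=0$. The entries are computed from Section 2, not simulated.*

| $p$ | Saving from smoothing, at most | Autoregressive depth, any signal, at most | Equicorrelated depth, worst signal, at least | Common correlation |
|---|---|---|---|---|
| 50 | 2.48 | 5 | 13.3 | −0.0136 |
| 200 | 2.83 | 5 | 53.5 | −0.0034 |
| 1000 | 3.23 | 5 | 267.9 | −0.0007 |

The autoregressive benchmark has shallow barriers in every dimension, and so does subset search on it. A design with far smaller pairwise correlations has barriers proportional to $p$, of which smoothing removes almost nothing.

## 5. Discussion

Under (A), an accurate unit dent approximation inherits the barriers of best subset selection up to a logarithmic term. Smoothing still has computational benefits, since it supplies derivatives and avoids refitting a model at each step. A substantial reduction in depth, however, requires a corresponding loss of accuracy.

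Our results concern depth and are not running-time bounds for all algorithms. Proposals with long jumps, such as those allowed by Bélisle (1992), need not follow a path. In the extremal example, however, the barrier extends across a whole hyperplane of constant average coefficient; see (7). A jump can avoid it only by changing that average substantially.

We do not know whether the term $\ln p$ in Theorem 1 is necessary. The case $p>n$, in which the sublevel sets are unbounded, is also not covered.

## 6. Supplementary Materials: Proofs

Dividing the objectives by $\lambda$ and rescaling $\beta$, we take $\lambda=M=1$ in Sections 6.1–6.4. Then $\mu=1/\kappa$.

### 6.1. Hulls and Rounding

Let $w$ be a unit dent function or $q$. Call $b$ a *contact point* of $w_c$ if $w_c(b)=w(b)$. The components of the open set $\{w_c<w\}$ are the *gaps* of $w_c$. A *contact vector* is a vector whose coordinates are all contact points of $w_1$.

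**LEMMA 1.** *Let $0<c\le c'$. Then $0\le w_c\le w_{c'}\le w$, and $w_c$ is uniformly continuous. Each gap of $w_c$ has length at most $c^{-1/2}$, and $w_c(b)+cb^2$ is affine on it. Moreover, $w_{c'}-w_c\le(c'/c-1)/4$.*

*Proof.* The ordering, continuity, and evenness follow from the definition, and $0$ is a contact point. If $w_c+cb^2$ were not affine on a gap, replacing it by a short chord would give a larger convex minorant of $w+cb^2$. Since $w_c\ge0$, every gap is bounded.

On a gap $(b_1,b_2)\subset(0,\infty)$, put $\Delta=w(b_2)-w(b_1)\le1$. Then

$$w_c(b)=w(b_1)+\Delta\frac{b-b_1}{b_2-b_1}+c(b-b_1)(b_2-b).$$

This is at most $w(b_2)$, so its left derivative at $b_2$ is nonnegative. Hence $c(b_2-b_1)^2\le\Delta\le1$. The formula also shows that $w_c\to1$ at infinity, which gives uniform continuity.

Finally, $w_{c'}=w_c$ outside the gaps of $w_c$. On a gap, convexity of $w_{c'}+c'b^2$ gives

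$$w_{c'}(b)-w_c(b)\le(c'-c)(b-b_1)(b_2-b)\le(c'-c)/(4c).\qquad\square$$

If $\beta_j$ lies in a gap of $w_1$, then $L(\beta)+w_1(\beta_j)$ is concave in $\beta_j$ on that gap, by (A). It is therefore nonincreasing on the way to one of the two endpoints. Moving the coordinates in turn in this way produces a contact vector and never increases $F_{w_1}$. We call this *rounding for $w$*.

*Proof of Proposition 1.* (i) We have $F_W(\hat\beta_S)\le B(S)$ for every $S$. Rounding a minimizer of $F_W$ for $q$ gives a vector $x$ with

$$B(\operatorname{supp}x)\le F_{q_1}(x)\le\min F_W+E(W).$$

For an orthogonal loss, $\min B=\sum_j\min(\xi_j^2,1)$. The last claim follows by interchanging suprema, because $\sup_{u}\{\min(u^2,1)-(u-b)^2\}=q_1(b)$.

(ii) In the rescaled units, $\rho=\tanh(A\gamma^2)$ at $b=\gamma\rho$, where we may take $\gamma\ge0$. Also $1-\rho\le2\exp(-2A\gamma^2)$. Suppose that $q_1(b)>\rho$. Since $q_1(b)\le2b$, we have $\gamma>1/2$. Then

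$$(1-b)_+^2<1-\rho\le2\exp(-A/2),$$

so $\gamma\ge b>1-\sqrt2\exp(-A/4)$. Insert these two lower bounds on $\gamma$ into $q_1(b)-\rho\le2\exp(-2A\gamma^2)$. $\square$

### 6.2. Comparison of Pass Heights

In this subsection the endpoints $x,y$ are fixed, and $H(F)$ means $H(F;x,y)$.

We use one fact from Morse theory (Milnor, 1963, Section 3). Consider a smooth function whose critical points in a compact sublevel set are nondegenerate. As the level rises within this set, the sublevel set changes, up to homotopy, only by attaching a $k$-cell at each critical point of index $k$. Components can therefore merge only at critical points of index one.

**LEMMA 2.** *Let $G$ and $\Psi$ be smooth, with $\Psi$ bounded and $G(\beta)\ge\alpha\|\beta\|-C$ for some $\alpha>0$. Suppose that $\Psi\le\eta$ at $x$ and $y$. Suppose also that, for $0\le R\le R_0$, the Hessian of $G+R\Psi$ has at least two negative eigenvalues wherever $\Psi>\eta$. Then $H(G+R_0\Psi)\le H(G)+R_0\eta$.*

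*Proof.* For $\|g\|<\alpha/2$, put $G_R(\beta)=G(\beta)+R\Psi(\beta)+g^T\beta$ and $\varphi(R)=H(G_R)$. The sets $\{G_R\le\varphi(R)+1\}$ all lie in one closed ball. Thus $\varphi$ is Lipschitz in $R$ and continuous in $g$.

By the theorems of Sard and Fubini, for almost every $g$ the function $G_R$ has only nondegenerate critical points for almost every $R$. Fix such a $g$, and such an $R$ at which $\varphi$ is differentiable.

There are finitely many critical points of $G_R$ in the ball. By the implicit function theorem, they continue as smooth nondegenerate branches of constant index for $R'$ near $R$. By compactness, the ball contains no other critical points of $G_{R'}$.

By the Morse theory fact, $\varphi(R')$ is the value of $G_{R'}$ at $x$, at $y$, or on a branch of index one. The derivative of each such value in $R'$ is $\Psi$ at the point concerned, which is at most $\eta$. One of these finitely many alternatives holds along a sequence $R'\to R$. Hence $\varphi'(R)\le\eta$. Integrate over $R$ and let $g\to0$. $\square$

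**LEMMA 3.** *Let $x,y$ be contact vectors, $1\le k<p$, and $c>(k+1)/k$. Let $\sigma(b)$ be the distance from $b$ to the contact points of $w_c$, and put*

$$\Phi(\beta)=\min_{|J|=p-k}\ \sum_{j\in J}\sigma(\beta_j).$$

*Then $H(F_{w_c}+R\Phi)=H(F_{w_c})$ for every $R\ge0$.*

*Proof.* Convolve $P(\beta)=\sum_jw_c(\beta_j)$ and $\Phi$ with a smooth probability density supported in $[-\epsilon,\epsilon]^p$. Call the results $P^\epsilon$ and $\Phi^\epsilon$. Both are bounded, and $|\Phi^\epsilon-\Phi|\le p\epsilon$. In particular, $\Phi^\epsilon\le p\epsilon$ at $x$ and $y$.

Suppose that $\Phi^\epsilon(\beta)>2p\epsilon$. Then $\Phi(\beta)>p\epsilon$, so there is a set $K$ of $k+1$ coordinates with $\sigma(\beta_j)>\epsilon$. Vary only these coordinates near $\beta$. The function $P^\epsilon+c\|\beta_K\|^2$ is affine. The function $\Phi^\epsilon$ is concave, because $\sigma$ is concave on each gap and a minimum of concave functions is concave.

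Consequently, the $K\times K$ block of the Hessian of $L+P^\epsilon+R\Phi^\epsilon$ is at most $2(\mathbf I_{KK}-c\,\mathrm{Id})$ in the semidefinite order. The matrix $\mathbf I_{KK}$ is positive semidefinite with trace at most $k+1$. Its second smallest eigenvalue is therefore at most $(k+1)/k<c$. Hence the Hessian has at least two negative eigenvalues.

A convex function with bounded sublevel sets grows at least linearly, so Lemma 2 applies. It gives

$$H(L+P^\epsilon+R\Phi^\epsilon)\le H(L+P^\epsilon)+2p\epsilon R.$$

Let $\epsilon\to0$, using uniform convergence. The reverse inequality holds because $\Phi\ge0$. $\square$

**LEMMA 4.** *Let $x,y$ be contact vectors for $w$.*

*(i) If $w$ is a unit dent function, then $H(F_w)\le H(F_{w_1})+r_p$.*

*(ii) If $w=q$, then $H(B;\operatorname{supp}x,\operatorname{supp}y)\le H(F_{q_1})+r_p$.*

*Proof.* Take $k$ and $c$ as in Lemma 3, and let $v$ be uniformly continuous with $w_c\le v\le w$. The difference $v-w_c$ is bounded, uniformly continuous, and zero at contact points of $w_c$. For each $\epsilon>0$, there is thus an $R$ with $v-w_c\le\epsilon+R\sigma$. Applying this to the $p-k$ coordinates that define $\Phi$ gives

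$$F_v\le F_{w_c}+R\Phi+p\epsilon+k\sup(v-w_c).$$

By Lemma 3,

$$H(F_v)\le H(F_{w_c})+k\sup(v-w_c).\tag{5}$$

Now let $\theta>1$ and $c_k=\theta k/(k-1)$ for $2\le k\le p$. By Lemma 1, replacing $w_1$ with $w_{c_p}$ raises the pass height by at most $p(c_p-1)/4$. For $k=p-1,\dots,2$, apply (5) with $c=c_{k+1}$ and $v=w_{c_k}$. Since $c_k/c_{k+1}-1=1/(k^2-1)$, the total rise is at most

$$\frac14\Big\{p(c_p-1)+\sum_{k=2}^{p-1}\frac{k}{k^2-1}\Big\}.$$

At $\theta=1$, the expression in braces is at most $1+\sum_{i=1}^{p-1}1/i<2+\ln p$. Choosing $\theta$ close to $1$, we obtain $c=c_2>2$ with

$$H(F_{w_c})\le H(F_{w_1})+r_p-1.\tag{6}$$

Part (i) follows from (6) and from (5) with $k=1$ and $v=w$.

For (ii), fix $0<\epsilon<c^{-1/2}/4$. Apply Lemma 3 with $k=1$ and $R$ large. Since $F_{q_c}$ is bounded below, there is a path from $x$ to $y$ on which $F_{q_c}\le H(F_{q_c})+\epsilon$ and $\Phi<\epsilon$. At each point of this path, all but at most one of the coordinates satisfy

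$$|\beta_j|<\epsilon\quad\text{or}\quad|\beta_j|>c^{-1/2}-\epsilon .$$

Put $S(\beta)=\{j:|\beta_j|>2\epsilon\}$. Choose finitely many points along the path, including its endpoints, so that consecutive points differ by less than $\epsilon$ in each coordinate. A coordinate that enters or leaves $S(\beta)$ at a step must begin that step with $\epsilon<|\beta_j|<3\epsilon$. Hence at most one coordinate does so. The sets $S(\beta)$ thus form a path of subsets from $\operatorname{supp}x$ to $\operatorname{supp}y$.

The continuous path stays in a compact set that does not depend on $\epsilon$. Setting the coordinates outside $S(\beta)$ to zero therefore changes $L$ by $O(\epsilon)$. All but at most one of the members of $S(\beta)$ have $q_c(\beta_j)\ge1-c\epsilon^2$. Hence

$$B\{S(\beta)\}\le F_{q_c}(\beta)+1+O(\epsilon).$$

Let $\epsilon\to0$ and use (6). $\square$

### 6.3. Proof of Theorem 1

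*Lower bound.* Let $S,S'$ be subsets and $t=\max\{B(S),B(S')\}$. Round $\hat\beta_S$ for $q$, obtaining $x$. After $i$ coordinates have been processed, let $S_i$ be $S$ with the processed zero coordinates removed.

The quantity $L(\beta)+|S_i|$ does not increase from one step to the next. Indeed, the charge $1$ for a member of $S$ is at least $q_1(\beta_j)$ before it moves, and its new charge equals $q_1(\beta_j)$ afterwards. Thus $S$ is joined to $\operatorname{supp}x$ through subsets with $B\le t$, and

$$F_W(x)\le L(x)+\|x\|_0\le t.$$

Obtain $y$ from $S'$ in the same way. Since $F_{q_1}\le F_W+E(W)$,

$$H(F_{q_1};x,y)\le t+D(F_W)+E(W).$$

Lemma 4(ii) now gives $H(B;S,S')\le t+D(F_W)+E(W)+r_p$.

*Upper bound.* Let $t=\max\{F_w(\beta),F_w(\beta')\}$, and round $\beta$ for $q$. Track the objective that charges $q_1$ to the processed coordinates and $w$ to the others. Changing the charge on the next coordinate adds at most $e(w)$, and moving that coordinate adds nothing. Since $w\le q=q_1$ at finished coordinates, $F_w\le t+p\,e(w)+1$ throughout.

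The resulting vector $x$, with support $S$, satisfies

$$B(S)\le L(x)+|S|\le t+p\,e(w).$$

By convexity, $F_w\le L(x)+|S|$ on the segment from $x$ to $\hat\beta_S$. Obtain $S'$ from $\beta'$ in the same way.

Join $S$ to $S'$ through subsets with $B\le t+p\,e(w)+D(B)$. For adjacent subsets $U$ and $U\cup\{j\}$, the segment between their fitted vectors has $L\le L(\hat\beta_U)$, and hence $F_w\le B(U)+1$. Concatenating these paths proves the bound. $\square$

### 6.4. Proofs of Theorem 2 and Proposition 2

We begin with a reduction. Let $w$ be a unit dent function. If $L(\beta)>L(0)$, convexity of $L$ and monotonicity of $w$ give $F_w\le F_w(\beta)$ on the segment from $\beta$ to $0$. In the definition of $D(F_w)$, both endpoints may therefore be restricted to $\mathcal B=\{L\le L(0)\}$. The segment between two such endpoints has $F_w\le L(0)+p$. The paths may thus be restricted to $\{L\le L(0)+p\}$.

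*Upper bound in Theorem 2(i).* Let $\beta,\beta'\in\mathcal B$ and $t=\max\{F_w(\beta),F_w(\beta')\}$. By (B), $F_{w_\mu}$ is convex on $\mathcal B$. On the segment from $\beta$ to $\beta'$,

$$F_{w_1}\le F_{w_\mu}+p\,d(w)\le t+p\,d(w).$$

If $w=w_1$, this already gives $D(F_w)\le p\,d(w)$.

In general, round $\beta$ and $\beta'$ for $w$, obtaining $x$ and $y$. Then $H(F_{w_1};x,y)\le t+p\,d(w)$. A completed rounding step does not increase $F_w$, and during a step $F_w$ exceeds its starting value by at most $1$. Lemma 4(i) therefore gives $H(F_w;\beta,\beta')\le t+p\,d(w)+r_p$.

*Lower bound in (i).* Write $\bar\beta=p^{-1}\sum_j\beta_j$. For $b\in\mathbb R$, consider

$$L(\beta)=\mu p(\bar\beta-b)^2+\frac{p-\mu}{p-1}\sum_j(\beta_j-\bar\beta)^2 .$$

Its information matrix has unit diagonal, off-diagonal entries $-(1-\mu)/(p-1)$, and smallest eigenvalue $\mu$. Since $(p-\mu)/(p-1)\ge1$, Jensen's inequality for the convex function $w_1(u)+u^2$ gives

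$$F_{w_1}(\beta)\ge p\{\mu(\bar\beta-b)^2+w_1(\bar\beta)\}.\tag{7}$$

If $d(w)=0$, there is nothing to prove. Otherwise take $u$ with $w_1(u)>w_\mu(u)$. It lies in a gap $(b_1,b_2)$ of $w_\mu$. Choose $b$ so that $\mu(\cdot-b)^2+w_\mu(\cdot)$ equals a constant $f_0$ on this gap.

Then $F_w=pf_0$ at both $b_1\mathbf 1$ and $b_2\mathbf 1$. Every path between them meets the hyperplane $\bar\beta=u$. There, by (7),

$$F_w\ge F_{w_1}\ge pf_0+p\{w_1(u)-w_\mu(u)\}.$$

Taking the supremum over $u$ gives $D^*(w)\ge p\,d(w)$.

*The constant $\tau$.* On $[0,1]$,

$$q_1(u)-q_\mu(u)=2(1-\sqrt\mu)u-(1-\mu)u^2,$$

and the difference is nonincreasing for $u\ge1$. Its maximum is $\tau$, attained at $u_0=1/(1+\sqrt\mu)$.

For $c\in\{\mu,1\}$, we have $q_c-e(w)\le w\le q$. Taking hulls gives $q_c-e(w)\le w_c\le q_c$. Hence $|d(w)-\tau|\le e(w)$.

*Part (ii).* Use the loss above with $b=\mu^{-1/2}$. Then $F_W\le p$ at both $0$ and $b\mathbf 1$. On the hyperplane $\bar\beta=u_0$, inequality (7) with $w=q$ gives

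$$F_W\ge F_{q_1}-E(W)\ge p(1+\tau)-E(W).$$

This proves (4).

For $w=(1-t)q_1+tq_\mu$, we have $w_1=w$. Also $w_\mu=q_\mu$, because $q_\mu\le w\le q$. Thus $d(w)=(1-t)\tau$ and $e(w)=t\tau$. Since $w=w_1$, the two bounds above give $D^*(w)=p\,d(w)$ exactly.

*Part (iii).* Apply Theorem 1 with $w=q_1$, for which $e(w)=0$ and $D^*(w)=p\tau$. $\square$

*Proof of Proposition 2.* Put $\Omega=\Sigma^{-1}$. The Schur complement formula gives

$$L(\hat\beta_S)=\xi_{S^c}^T(\Omega_{S^cS^c})^{-1}\xi_{S^c}.$$

Let $(J_1,K,J_2)$ be any stage in the definition of pathwidth, with $|K|\le\omega+1$. For a subset containing $K$, the matrix being inverted is block diagonal. Its criterion value is then a function of its part in $J_1$ plus a function of its part in $J_2$.

Let $S^*$ minimize $B$, and let $S$ be arbitrary. Define

$$U=(S^*\cap J_1)\cup K\cup(S\cap J_2),\qquad V=(S\cap J_1)\cup K\cup(S^*\cap J_2).$$

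Then

$$B(U)+B(V)=B(S\cup K)+B(S^*\cup K)\le B(S)+B(S^*)+2|K|.$$

Since $B(V)\ge B(S^*)$, we obtain $B(U)\le B(S)+2\omega+2$. As the stages advance, $U$ passes from $S$ to $S^*$, changing by at most one variable at a time. Joining any two subsets through $S^*$ proves the claim. $\square$

### 6.5. Proof of Theorem 3

The law of one observation converges in total variation to its law at $\beta=0$. Under that law, $\mathbf z$ is independent of the observed time, and $\Pr(T\ge1)>0$.

The risk-set indicators, multiplied by monomials in $\mathbf z$ of degree at most two, form a bounded VC class. The Glivenko–Cantelli theorem therefore applies uniformly in the underlying law. On sets $\|\beta\|\le Cs_n$, the weights $\exp(\beta^T\mathbf z_i)$ tend uniformly to one. It follows that $\mathbf I(\beta)/n_0\to\Sigma$ in probability, uniformly on these sets.

Also $n_0/n\to\pi$ in probability. The score at $\beta_n$ is the terminal value of a martingale with variance $O(n)$ (Andersen and Gill, 1982). Taylor expansion at $\beta_n$ now gives

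$$L_n(u):=\frac{L(s_nu)-L(0)}{\ln n_0}\ \longrightarrow\ L_\infty(u):=(u-\xi)^T\Sigma(u-\xi)-\xi^T\Sigma\xi$$

in probability, uniformly on compact sets.

Take a ball centered at zero on whose boundary $L_\infty>p+1$. By convexity, with probability tending to one it contains both $\{L_n\le p\}$ and $\{L_\infty\le p\}$. By the reduction in Section 6.4, the depths for both losses can be computed inside this ball.

A uniform perturbation of size $\epsilon$ changes a depth by at most $2\epsilon$. Hence, with $w(u)=\rho(s_nu)$,

$$D_n/\ln n_0=D\Big\{L_\infty+\sum_jw(u_j)\Big\}+o_p(1).$$

The loss $L_\infty$ satisfies (A) and (B) with $M=1$ and $\mu=1/\kappa$. Proposition 1(ii), with $A=n_0s_n^2\to\infty$ in probability, gives $e(w)=o_p(1)$. Part (i) now follows from Theorem 2(i). Part (iii) follows from Proposition 2 and Theorem 1.

For (ii), add a constant to $L_\infty$ so that it becomes the loss used in (7). Then $F_w(0)=pb^2/\kappa$ and $F_w(b\mathbf 1)\le p$. Every path between these points contains a vector whose coordinate average is $(\kappa-b)/(\kappa-1)\in(0,1)$. At that vector, (7) applied to $q$ gives

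$$\frac{F_w}{p}+e(w)\ \ge\ \frac{b^2}{\kappa}+\frac{(\kappa-b)^2}{\kappa(\kappa-1)}\ =\ 1+\frac{(b-1)^2}{\kappa-1}.$$

Subtracting $\max(b^2/\kappa,1)$ proves (ii). $\square$

## REFERENCES

Andersen, P. K. and Gill, R. D. (1982). Cox's regression model for counting processes: A large sample study. *Annals of Statistics* **10**, 1100–1120.

Aubin, J.-P. and Ekeland, I. (1976). Estimates of the duality gap in nonconvex optimization. *Mathematics of Operations Research* **1**, 225–245.

Bélisle, C. J. P. (1992). Convergence theorems for a class of simulated annealing algorithms on $\mathbb R^d$. *Journal of Applied Probability* **29**, 885–895.

Berger, N., Kenyon, C., Mossel, E., and Peres, Y. (2005). Glauber dynamics on trees and hyperbolic graphs. *Probability Theory and Related Fields* **131**, 311–340.

Carlsson, M. (2019). On convex envelopes and regularization of non-convex functionals without moving global minima. *Journal of Optimization Theory and Applications* **183**, 66–84.

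Chen, X., Xu, F., and Ye, Y. (2010). Lower bound theory of nonzero entries in solutions of $\ell_2$-$\ell_p$ minimization. *SIAM Journal on Scientific Computing* **32**, 2832–2852.

Cox, D. R. (1972). Regression models and life tables (with discussion). *Journal of the Royal Statistical Society, Series B* **34**, 187–220.

Gamarnik, D. and Zadik, I. (2022). Sparse high-dimensional linear regression. Estimating squared error and a phase transition. *Annals of Statistics* **50**, 880–903.

Hajek, B. (1988). Cooling schedules for optimal annealing. *Mathematics of Operations Research* **13**, 311–329.

Hofer, H. (1984). A note on the topological degree at a critical point of mountainpass-type. *Proceedings of the American Mathematical Society* **90**, 309–315.

Holley, R. A., Kusuoka, S., and Stroock, D. W. (1989). Asymptotics of the spectral gap with applications to the theory of simulated annealing. *Journal of Functional Analysis* **83**, 333–347.

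Lämmel, S. and Shikhman, V. (2022). On nondegenerate M-stationary points for sparsity constrained nonlinear optimization. *Journal of Global Optimization* **82**, 219–242.

Levin, E., Kileel, J., and Boumal, N. (2022). The effect of smooth parametrizations on nonconvex optimization landscapes. arXiv:2207.03512.

McInerney, A. (2026). Smooth information criterion for variable selection in generalised linear models. arXiv:2609.30174.

Milnor, J. (1963). *Morse Theory*. Princeton, NJ: Princeton University Press.

O'Neill, M. and Burke, K. (2023). Variable selection using a smooth information criterion for distributional regression models. *Statistics and Computing* **33**, 71.

Soubies, E., Blanc-Féraud, L., and Aubert, G. (2015). A continuous exact $\ell_0$ penalty (CEL0) for least squares regularized problem. *SIAM Journal on Imaging Sciences* **8**, 1607–1639.

Soubies, E., Blanc-Féraud, L., and Aubert, G. (2017). A unified view of exact continuous penalties for $\ell_2$-$\ell_0$ minimization. *SIAM Journal on Optimization* **27**, 2034–2060.

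Struwe, M. (1988). The existence of surfaces of constant mean curvature with free boundaries. *Acta Mathematica* **160**, 19–64.

Su, X., Fan, J., Levine, R. A., Nunn, M. E., and Tsai, C.-L. (2018). Sparse estimation of generalized linear models (GLM) via approximated information criteria. *Statistica Sinica* **28**, 1561–1581.

Su, X., Wijayasinghe, C. S., Fan, J., and Zhang, Y. (2016). Sparse estimation of Cox proportional hazards models via approximated information criteria. *Biometrics* **72**, 751–759.

Yang, Y., Wainwright, M. J., and Jordan, M. I. (2016). On the computational complexity of high-dimensional Bayesian variable selection. *Annals of Statistics* **44**, 2497–2532.

Zhang, C.-H. (2010). Nearly unbiased variable selection under minimax concave penalty. *Annals of Statistics* **38**, 894–942.
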